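# Crowdsourced Clustering: A Short Proof of Exact Recovery from Triangle Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinayak and Hassibi gave a condition under which a convex program recovers a clustering from noisy comparisons of random triples. We give a short proof of their guarantee, with the same constants. One linear lower bound on the objective yields optimality and uniqueness together, and one martingale supplies both probability estimates. The dependence between edges is handled by the Cauchy–Schwarz inequality for three terms. The adjacency matrix is not split into independent parts, and no norm bound for non-Gaussian matrices is cited. The published condition needs a lower-order margin at one endpoint, and we show that it is false without one.

## 1 Introduction

A crowd worker who cannot name a species of bird can often still say which of three photographs show the same species. Such a *triangle query* reveals three noisy, dependent entries of an adjacency matrix. Theorem 1 of Vinayak and Hassibi [1] says when nuclear norm minimization recovers the clusters exactly from these entries.

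Their proof tunes a dual certificate and bounds it by splitting the data into three parts. To each part it applies a sharp norm theorem for matrices with independent entries. Uniqueness then requires a perturbation lemma and a separate analysis on a subspace, both taken from [2]. The splitting also leaves a gap, since the entries of a part are not exactly independent: the number of queries is fixed, and whether an answer is kept depends on the other queries.

### 1.1 Our Contribution

We replace this argument with two observations.

1. The objective lies above a linear function that agrees with it at the true clustering. The coefficients of this function are smaller inside the clusters than outside, so the true clustering is the only minimizer.
2. Reveal the queries one at a time, and replace each undetermined entry by an independent Gaussian with three times its remaining variance. A query touches three entries. So, to second order, revealing it cannot increase the expectation of a convex function.

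The proof applies to the query process itself, with a fixed budget and repeated pairs. It cites two classical estimates: Freedman's scalar inequality and the bound on the top eigenvalue of a Gaussian matrix.

### 1.2 Problem Setup

There are $n\ge4$ items. They form disjoint clusters $\mathcal C_1,\dots,\mathcal C_K$, of sizes $n_k\in[n_{\min},n_{\max}]$, and possibly some outliers. Let $\mathcal R=\bigcup_k\mathcal C_k\times\mathcal C_k$. The goal is to recover the indicator matrix $L^0$ of $\mathcal R$.

We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\star$ for the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letter $C$ denotes an absolute constant that may change from line to line.

### 1.3 Related Works

[2] analyzes the same program for independent edge queries. Chen and Xu [3] treat a related program, also with independent edges, by comparing objective values directly. Our Lemma 1 is a condensed form of their argument, and the projected noise matrix in it is essentially the certificate of [1, 2]. That argument still needs a spectral norm bound, which is where triangle queries cause difficulty.

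Our norm bound uses Lindeberg's replacement method. Filling in the remaining variance with a Gaussian is familiar from martingale central limit theorems [4]. Brailovskaya and van Handel [5] and Tropp [6] compare sums of independent random matrices with Gaussian matrices, the latter by applying Lindeberg's method to the trace exponential. Our matrix is not such a sum, because repeated answers are discarded, and we do not use their theorems. Matrix potentials that are concave along the steps of a random process appear in work of Harvey and Olver [7].

## 2 Model

### 2.1 Random Triangle Queries

We draw $T\le\binom n3$ triples independently and uniformly. They are answered independently, with a law that may depend on the triple. This includes the one-coin, triangle block and conditional block models of [1]. A query contains a given pair with probability $\theta=3/\binom n2$, and we set $r=r_T=T\theta$.

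The symmetric $0/1$ matrix $A$ holds a uniformly chosen answer for each queried pair, and $0$ for each other pair. Its diagonal is fixed arbitrarily. We make the random choice online: the $j$-th answer about a pair overwrites its stored value with probability $1/j$.

As in [1, Section 2.3], an off-diagonal entry of $A$ equals $1$ with probability
$$a=r_Tp_T\ \text{ inside the clusters},\qquad b=r_Tq_T\ \text{ elsewhere}.$$
Put $\bar A=bJ+(a-b)L^0$ and $Z=A-\bar A$.

### 2.2 Revealing the Queries

For a pair $e$, let $z_e(t)$ be the probability that $A_e=1$ given the first $t$ queries, their answers and their overwriting decisions. Then $z(t)$ is a martingale from $(\mathbb EA_e)_e$ to $(A_e)_e$.

The value $z_e(t)$ depends only on $t$, the number of answers about $e$ so far, and its stored value. Let $z'_e\in[0,1]$ be the value it takes if query $t$ misses $e$. The vector $z'$ is known at time $t-1$, and
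$$z(t)=z'+\Delta,\qquad z(t-1)=z'+\mathbb E_{t-1}\Delta. \tag{2.1}$$
Here $|\Delta_e|\le1$, and $\Delta$ vanishes outside the three pairs of query $t$.

## 3 Guaranteed Recovery of the True Adjacency Matrix

The program of [1, 2] is
$$\min_{L,S}\ \|L\|_\star+\lambda\|S\|_1\quad\text{s.t.}\quad 1\ge L_{ij}\ge S_{ij}\ge0,\quad L_{ij}=S_{ij}\text{ if }A_{ij}=0,\quad \sum_{i,j}L_{ij}\ge|\mathcal R|. \tag{3.1}$$
It *succeeds* if its unique solution is $(L^0,\,L^0\circ(J-A))$. Theorem 1 of [1] asserts success with high probability when
$$n_{\min}(a-b)\ \ge\ \frac1\lambda\ \ge\ \Sigma:=3\left(2\sqrt n\sqrt{\tfrac b3\left(1-\tfrac b3\right)}+2\sqrt{n_{\max}}\sqrt{\tfrac a3\left(1-\tfrac a3\right)+\tfrac b3\left(1-\tfrac b3\right)}\right). \tag{3.2}$$
That statement omits lower-order terms and names no asymptotic regime. We prove a version for all parameter values, with these terms made explicit.

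**Theorem 1.** *For a sufficiently large absolute constant $C_0$, let*
$$\gamma=C_0\big(\sqrt{rn_{\min}\log n}+\log n\big),\qquad \eta=C_0(rn+\log n)^{1/3}(\log n)^{2/3}.$$

*(i) Program 3.1 succeeds with probability at least $1-C_0/n$ if*
$$n_{\min}(a-b)-\gamma\ \ge\ \frac1\lambda\ \ge\ 2\sqrt{3nb(1-b)}+2\sqrt{3n_{\max}a(1-a)}+\eta .$$

*(ii) Suppose that $r$ stays bounded and that $b$ and $a-b$ stay above a positive constant as $n\to\infty$. For every $\epsilon>0$ and all large $n$, the same conclusion holds if*
$$(1-\epsilon)\,n_{\min}\,r_T(p_T-q_T)\ \ge\ \frac1\lambda\ \ge\ \Sigma .$$

Part (ii) is the theorem of [1] for fixed model parameters, with $\Sigma$ exactly as published. The margin on the left cannot be removed: Section A.5 gives an example that satisfies (3.2) and fails with probability bounded away from zero.

Part (i) also covers sparse sampling. If $q_T$ is bounded below and $rn\gg\log^4n$, its right side is at most $(1+o(1))\Sigma$. If $b=0$, the proof allows $rn_{\max}$ in place of $rn$ in $\eta$.

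**Remark.** In the block models with unequal clusters, the edge probabilities can vary from block to block. The proof still applies. On the left of (i), take $a$ to be the smallest probability inside the clusters and $b$ the largest outside. On the right, replace $a(1-a)$ and $b(1-b)$ by the largest corresponding variances.

## 4 Summary

Exact recovery follows once the noise has small spectral norm and small row averages over each cluster. Both facts come from revealing the queries in order. The factor $3$ in the variance is the Cauchy–Schwarz constant for the three edges of a triangle.

## A Proof Details

### A.1 A Linear Lower Bound

Let $P$ have entries $1/n_k$ on $\mathcal C_k\times\mathcal C_k$ and $0$ off $\mathcal R$. It is the orthogonal projection onto the span of the cluster indicators. Put $Q=I-P$ and $\delta=\|ZP\|_\infty$.

**Lemma 1.** *Program 3.1 succeeds if $n_{\min}(a-b-6\delta)>1/\lambda\ge\|Z\|$.*

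*Proof.* For given $L$, the unique best $S$ is $L\circ(J-A)$. So the program minimizes
$$f(L)=\|L\|_\star/\lambda+\langle J-A,L\rangle .$$
The matrices $P$ and $\lambda QZQ$ act on orthogonal subspaces, so their sum has norm at most $1$. Hence $\|L\|_\star\ge\langle P+\lambda QZQ,L\rangle$. Equality holds at $L^0$, where both sides equal $\sum_kn_k$. Therefore
$$f(L)-f(L^0)\ge\langle M,L-L^0\rangle,\qquad M=P/\lambda+J-\bar A-(PZ+ZP-PZP).$$
Each of $ZP$, $PZ$ and $PZP$ has entries in $[-\delta,\delta]$. So
$$M_{ij}\le1-a+\frac1{\lambda n_{\min}}+3\delta\ \text{ on }\mathcal R,\qquad M_{ij}\ge1-b-3\delta\ \text{ off }\mathcal R.$$
By hypothesis some $c>0$ lies strictly between these bounds. A feasible $L\ne L^0$ has $L-L^0\le0$ on $\mathcal R$, $L-L^0\ge0$ off $\mathcal R$, and $\langle J,L-L^0\rangle\ge0$. Thus
$$\langle M,L-L^0\rangle\ge\langle M-cJ,L-L^0\rangle>0.\qquad\blacksquare$$

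### A.2 Row Averages

We use Freedman's inequality [8]. If a martingale has increments bounded by $B$ and conditional variances summing to at most $V$, its total change exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Bx))$.

**Lemma 2.** *With probability at least $1-C/n$, we have $n_{\min}\delta\le C(\sqrt{rn_{\min}\log n}+\log n)$.*

*Proof.* Fix $i$ and $k$, and consider the martingale $\sum_{j\in\mathcal C_k\setminus\{i\}}z_{ij}(t)$. The corresponding sum of the $\Delta_{ij}$ has absolute value at most $2$, and is nonzero with conditional probability at most $\theta n_k$. By (2.1) we may take $B=4$ and $V=4rn_k$. Since $|Z_{ii}|\le1$, we get
$$\Big|\sum_{j\in\mathcal C_k}Z_{ij}\Big|\le C\big(\sqrt{rn_k\log n}+\log n\big)$$
with probability at least $1-2n^{-3}$. Divide by $n_k$ and take a union bound over $i$ and $k$. $\blacksquare$

### A.3 The Spectral Norm

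Let $\Gamma$ be a symmetric $m\times m$ matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Slepian's inequality and Gaussian concentration give the standard bound (see [9, Section II])
$$\mathbb E\,e^{s\lambda_{\max}(\Gamma)}\le e^{2s\sqrt m+s^2}\qquad(s\ge0). \tag{A.1}$$

**Lemma 3.** *Let $H$ be a fixed graph on the items whose components have at most $m$ vertices, and suppose $\operatorname{Var}A_e\le v$ for all $e\in H$. Let $Z_H$ equal $Z$ on the edges of $H$ and $0$ elsewhere. With probability at least $1-C/n$,*
$$\|Z_H\|\le2\sqrt{3mv}+C(rm+\log n)^{1/3}(\log n)^{2/3}.$$

*Proof.* Fix $|\beta|\le1$. For symmetric $X$, put $Y=e^{\beta X}$ and $F(X)=\operatorname{tr}Y$. The function $F$ is convex. For $z\in[0,1]^H$, take $X$ symmetric and supported on $H$, with independent entries
$$X_e\sim N\big(z_e-\mathbb EA_e,\ 3z_e(1-z_e)\big),\qquad\text{and set}\quad\Psi(z)=\mathbb EF(X).$$
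Restrict the martingale of Section 2.2 to $H$. Then $\Psi(z(T))=\operatorname{tr}e^{\beta Z_H}$, while $\Psi(z(0))$ involves only a centered Gaussian matrix. We show that $\mathbb E\Psi(z(t))$ barely grows.

**Derivatives.** Let $\partial_e$ differentiate in the two symmetric entries indexed by $e$. For a set $U$ of items, $i,j\in U$, and pairs $e_1,\dots,e_k\subset U$ with $k\ge1$,
$$|\partial_{e_1}\cdots\partial_{e_k}Y_{ij}|,\quad|\partial_{e_1}\cdots\partial_{e_k}F|\ \le\ (2|\beta|)^kW,\qquad W=\sum_{u\in U}Y_{uu}. \tag{A.2}$$
Indeed, the derivative of $Y$ in a direction $E$ is $\beta\int_0^1Y^sEY^{1-s}\,ds$. Iterating, the derivative of $Y_{ij}$ above is $(2\beta)^k$ times an average of products of entries of $Y^{s_0},\dots,Y^{s_k}$. All indices lie in $U$, and the exponents are nonnegative with sum $1$. Positive definiteness and Jensen's inequality give
$$|(Y^s)_{uu'}|\le\max_{l\in U}(Y^s)_{ll}\le\max_{l\in U}(Y_{ll})^s\le W^s,$$
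which proves the first bound. The second follows from $\partial_{ij}F=2\beta Y_{ij}$.

For $\phi=F$, an entry of $Y$, or any of their derivatives, Gaussian integration by parts gives
$$\frac{\partial}{\partial z_e}\mathbb E\phi(X)=\mathbb E\Big[\partial_e\phi+\tfrac32(1-2z_e)\,\partial_e^2\phi\Big]. \tag{A.3}$$
These functions grow at most exponentially, so the formula extends continuously to the boundary of the cube.

Write $w(U)=\sum_{u\in U}\mathbb EY_{uu}$, a function of $z$. Apply (A.3) twice, and bound the third and fourth derivatives by (A.2), using $w(e\cup e')\le w(e)+w(e')$. For a direction $h$ with $\|h\|_1\le3$, this gives
$$\nabla^2\Psi[h,h]=\mathbb E\Big[\Big(\sum_eh_e\partial_e\Big)^2F-3\sum_eh_e^2\,\partial_e^2F\Big]+O\Big(|\beta|^3\sum_e|h_e|\,w(e)\Big). \tag{A.4}$$
The same two formulas give $|\partial\Psi/\partial z_e|\le C\Psi$, and $|\partial w(U)/\partial z_e|\le Cw(U)$ if $e\subset U$ and $|U|\le3$. So along a segment of $\ell_1$-length at most $3$, $\Psi$ changes by at most a constant factor. The same holds for such a $w(U)$ if only pairs inside $U$ move.

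**One query.** Let $\rho(h)=\Psi(z'+h)-\Psi(z')-\nabla\Psi(z')\cdot h$. By (2.1),
$$\mathbb E_{t-1}\Psi(z(t))-\Psi(z(t-1))=\mathbb E_{t-1}\rho(\Delta)-\rho(\mathbb E_{t-1}\Delta).$$
We bound both terms by Taylor's theorem and (A.4).

First take $h=\Delta$, which has at most three nonzero coordinates. The Hessian of $F$ is positive semidefinite, so **the bracket in (A.4) is nonpositive by Cauchy–Schwarz**. Hence $\rho(\Delta)\le C|\beta|^3w(U)$, where $w$ is evaluated at $z'$ and $U$ consists of the endpoints of the edges of $H$ in query $t$. Each item lies in $U$ with conditional probability at most $m\theta$. Therefore
$$\mathbb E_{t-1}\rho(\Delta)\le Cm\theta|\beta|^3\,\Psi(z').$$

Next take $h=\mathbb E_{t-1}\Delta$, so that $|h_e|\le\theta$. The first term in the bracket is nonnegative. Also $\mathbb E\,\partial_e^2F\le4w(e)$ and $\sum_{e\in H}w(e)\le m\Psi$. Therefore
$$-\rho(\mathbb E_{t-1}\Delta)\le Cm\theta(\theta+|\beta|^3)\,\Psi(z').$$

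Since $\Psi(z')\le C\Psi(z(t-1))$, each query multiplies $\mathbb E\Psi$ by at most $1+Cm\theta(\theta+|\beta|^3)$. As $T\theta=r$ and $rm\theta\le6$, we conclude that
$$\mathbb E\operatorname{tr}e^{\beta Z_H}\le Ce^{Crm|\beta|^3}\,\Psi(z(0)).$$

**The Gaussian bound.** At $z(0)$, the entries of $X$ are centered with variance at most $3v$. Add independent centered Gaussians to make the block of each component a copy of $\sqrt{3v}\,\Gamma$ of the appropriate size. By convexity this can only increase $\mathbb EF$. So (A.1) gives $\Psi(z(0))\le n\,e^{2|\beta|\sqrt{3mv}+1}$.

Using both signs of $\beta$ and Markov's inequality, we obtain for $0<\beta\le1$
$$\Pr\big(\|Z_H\|\ge2\sqrt{3mv}+x\big)\le Cn\exp(Crm\beta^3-\beta x).$$
Take $\beta^3=\log n/(rm+\log n)$, and let $x$ be a large constant times $(\log n)/\beta$. $\blacksquare$

### A.4 Proof of Theorem 1

Apply Lemma 3 to the pairs inside clusters, with $(m,v)=(n_{\max},a(1-a))$, and to the remaining pairs, with $(m,v)=(n,b(1-b))$. The diagonal of $Z$ has norm at most $1$. So the right inequality in (i) gives $\|Z\|\le1/\lambda$. Lemma 2 gives $6n_{\min}\delta<\gamma$. These events hold together with probability at least $1-C_0/n$, and Lemma 1 proves (i).

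For (ii), note that
$$\Sigma\ \ge\ 2\sqrt{nb(3-b)}+2\sqrt{n_{\max}a(3-a)}\ \ge\ 2\sqrt{3nb(1-b)}+2\sqrt{3n_{\max}a(1-a)}+b^{3/2}\sqrt n .$$
For large $n$ we have $b^{3/2}\sqrt n\ge\eta$. The hypothesis also forces $n_{\min}\ge\Sigma=\Omega(\sqrt n)$, so $\gamma\le\epsilon\,n_{\min}(a-b)$ for large $n$. Thus (i) applies. $\blacksquare$

### A.5 A Margin Is Necessary

This example is not used in the proof. Take two clusters of size $m=n/2$ and $T=\lfloor\binom n2/3\rfloor$. Use the one-coin model in which the correct answer has probability $1/2$ and each of the four others has probability $1/8$. Then $a-b$ is bounded below, so $1/\lambda=m(a-b)$ satisfies (3.2) for large $n$.

The matrix $J/2$ is feasible, and
$$f(J/2)-f(L^0)=-m/\lambda+\langle A,L^0-J/2\rangle=\langle Z,L^0-J/2\rangle=:\xi .$$
We have $|\mathbb E\xi|\le n$, and (2.1) gives $\operatorname{Var}\xi\le9T$. So $\mathbb E\xi^2=O(n^2)$.

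Condition on the triples and the overwriting decisions. Then $\xi$ is a constant plus $N$ independent bounded terms, one for each query that supplies an entry of $A$. Each term has variance bounded below, since every answer has probability at least $1/8$.

The number $N$ is at most $n^2$ and at least a third of the number of observed pairs, whose mean is $\Omega(n^2)$. Hence $N\ge cn^2$ with probability at least $c$, for some $c>0$. By Chebyshev's inequality, the conditional mean of $\xi$ is $O(n)$ outside an event of probability $c/2$. The central limit theorem now shows that $\Pr(\xi<0)$ stays bounded away from zero. When $\xi<0$, the matrix $L^0$ is not optimal.
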